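\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\SR}{\textup{SR-III}}
\newcommand{\SRC}{\textup{SRC-III}}
\newcommand{\HR}{\textup{HR-III}}
\newcommand{\Neg}{\mathsf{Neg}}
\newcommand{\Perm}{\mathsf{Perm}}
\newcommand{\All}{\mathsf{All}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Fd}{F_n^{\mathrm{dense}}}
\newcommand{\Fs}{F_n^{\mathrm{sparse}}}

\title{The Hierarchy of Dynamic Symmetries\\ in Resolution with Weakening}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The dynamic symmetry rule lets a Resolution proof reuse an earlier subproof under a renaming of literals. Permutations of variables, permutations with negations, and homomorphisms give Szeider's systems \SR, \SRC{} and \HR. Gaevoy restricted the first two to symmetries that move at most $k$ variables and asked how their strength depends on $k$. For static symmetries he obtained infinite strict hierarchies.

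We determine the dynamic hierarchy up to quasi-polynomial simulation, for proofs with weakening and without new variables. It collapses at $k=2$: the systems $2$-\SR{} and $2$-\SRC{} simulate \SR{} and \SRC{} quasi-polynomially, and polynomially on formulas that contain a clause of bounded width. There is no further collapse. The systems $1$-\SRC{} and \SR{} are incomparable, both lie strictly between Resolution and \SRC, and \HR{} is strictly stronger than \SRC. The separations also hold without weakening. They rest on $2^{\Omega(\sqrt n)}$ lower bounds for pigeonhole formulas with $n$ holes in which pigeons read variables through pointers. These formulas have size polynomial in $n$, except that the one separating $1$-\SRC{} from \SR{} has quasi-polynomial size.
\end{abstract}

\section{Introduction}

A hand-written proof often treats one case and dismisses the others as symmetric. Krishnamurthy~\cite{Kri} turned this habit into an inference rule for Resolution. The rule may use permutations of variables (SR), permutations combined with negations (SRC, see~\cite{Urq}), or arbitrary homomorphisms (HR, see~\cite{Sze}). In its \emph{static} versions the map must send input clauses to input clauses. In the \emph{dynamic} systems \SR, \SRC{} and \HR{} of Szeider~\cite{Sze}, it may send derived clauses to derived clauses.

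Gaevoy~\cite{Gae} added a parameter: in $k$-\SR{} and $k$-\SRC, and in their static counterparts, a symmetry may move at most $k$ variables. One motivation was that small dynamic symmetries might be easier to analyze than large ones. We show that, in the presence of weakening, symmetries of size two already have essentially the full power of the dynamic rule. The strength of a dynamic system is instead governed by the kind of map it allows.

\subsection{Previous work}

The static systems have exponential lower bounds and are separated from one another~\cite{AU,Gae,Sze,Urq}. Gaevoy~\cite{Gae} showed that they keep gaining power as $k$ grows. He also showed that $3$-\SRC{} and $6$-\SR{} have short proofs of formulas that are hard for all static symmetries.

We know of no published separation between two of the dynamic systems, apart from separations from $1$-\SR, which is Resolution. Superpolynomial lower bounds for \SR{} and \SRC{} are listed as open in~\cite{Gae,SS}. The paper~\cite{Gae} asks how the dynamic systems depend on $k$, whether $2$-\SRC{} is stronger than Resolution, and whether $1$-\SRC{} has any nontrivial upper or lower bounds.

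The closest analogues of our collapse concern redundancy proofs with deletion and without new variables. There Buss and Thapen~\cite{BT}, building on Heule and Biere~\cite{HB}, and recently Chi~\cite{Chi}, reduced rules that change many variables to rules that change one.

\subsection{Our contribution}

We use the symmetry rule as formulated in~\cite{Gae} (see Definition~\ref{def:systems}). Proofs contain only variables of the input formula. Unlike~\cite{Gae}, we allow weakening unless we say otherwise.

\begin{theorem}\label{thm:collapse}
Let $\Phi$ be a formula over a set $U$ of variables that contains a clause of width $w\ge1$. With weakening allowed:
\begin{enumerate}
\item An \SR{} refutation of $\Phi$ of size $S$ can be converted into a $2$-\SR{} refutation of size $S^{O(1)}|U|^{O(w)}$. The same holds for \SRC{} and $2$-\SRC. One can always take $w\le\log S$.
\item If its symmetries only negate variables, in any number, a refutation of size $S$ can be converted into a $1$-\SRC{} refutation of size $\poly(S,|U|)$.
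\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:sep}
For each row of the table there is a family of formulas, each containing a unit clause, with the stated properties. The upper bounds hold even without weakening, and the lower bounds hold even with it.
\begin{center}
\upshape
\begin{tabular}{|c|c|c|}
\hline
formula size & proofs polynomial in the formula size & proofs need size $2^{\Omega(\sqrt n)}$\\
\hline
$\poly(n)$ & $2$-\SR & $1$-\SRC\\
$2^{O(\log^6 n)}$ & $1$-\SRC & \SR\\
$\poly(n)$ & \HR & \SRC\\
\hline
\end{tabular}
\end{center}
\end{theorem}

Each row rules out a quasi-polynomial simulation, so the two theorems give a classification.

\begin{corollary}\label{cor:class}
With weakening and without new variables, the quasi-polynomial simulations among the systems in Figure~\ref{fig} are exactly those implied by the figure. On formulas that contain a clause of bounded width, the same is true of polynomial simulations.
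\end{corollary}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[thick]
\node (r) at (0,0) {Res $=1$-\SR};
\node (a) at (3.6,0.9) {$1$-\SRC};
\node (b) at (3.6,-0.9) {$k$-\SR{} $\equiv$ \SR};
\node (c) at (7.8,0) {$k$-\SRC{} $\equiv$ \SRC};
\node (h) at (11.6,0) {\HR};
\draw[->] (a)--(r); \draw[->] (b)--(r);
\draw[->] (c)--(a); \draw[->] (c)--(b);
\draw[->] (h)--(c);
\end{tikzpicture}
\caption{The five classes of Corollary~\ref{cor:class}, where $k\ge2$ is arbitrary. Arrows point to strictly weaker systems.}
\label{fig}
\end{figure}

\subsection{Our methods}

\paragraph{Upper bounds.}
A large symmetry is a product of small ones, but the intermediate images of its premises need not be derivable. We attach a derived clause to the whole subproof as a guard. Every image of every premise is then a weakening of the guard, and one last small symmetry turns the guard into a clause that is new. This is related to the switch variables of~\cite{BT,Chi,HB}.

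For the short proofs in Theorem~\ref{thm:sep}, we show that unit clauses on otherwise unused variables can replace extension steps. Renaming plays a similar role for Frege systems~\cite{Bus}, and padding for redundancy systems~\cite{BT}.

\paragraph{Separations.}
We pad a pigeonhole formula in three ways, so that one kind of map can exploit the padding and another cannot. The paddings are wide clauses, negative unit clauses, and unconstrained variables.

The lower bounds follow the plan of bottleneck counting~\cite{Hak}. The obstacle is that one line stands for exponentially many renamed clauses. In our formula a pigeon can read any variable. We use this to show that a subproof which completes the refutation can interpret an assignment to its own variables as an assignment to the formula in only a few ways (Lemma~\ref{lem:visible}). Each lower bound combines this fact with an invariant. Negations preserve the positions of variables, permutations preserve biased product measures, and all symmetries preserve the uniform measure.

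\subsection{Organization of the paper}

Section~\ref{sec:prelim} defines the systems and recasts proofs as programs with subroutines. Section~\ref{sec:collapse} proves Theorem~\ref{thm:collapse}. Section~\ref{sec:php} introduces the pigeonhole formula, its short proofs, and the tools for lower bounds. Section~\ref{sec:sep} proves Theorem~\ref{thm:sep}.

\section{Preliminaries}\label{sec:prelim}

A clause is a set of literals with no complementary pair, and a formula is a set of clauses. For a partial assignment $\sigma$, we write $\Phi|_\sigma$ for the restricted formula and $C_\sigma$ for the widest clause that $\sigma$ falsifies. Logarithms are binary.

A \emph{homomorphism} is a map $g$ from literals to literals with $g(\lnot x)=\lnot g(x)$. A \emph{symmetry} is a bijective homomorphism, and a \emph{$k$-symmetry} fixes all but at most $k$ variables. Symmetries act on assignments by $(g\alpha)(x)=\alpha(g^{-1}(x))$. Thus $g\alpha$ falsifies $g(C)$ exactly when $\alpha$ falsifies $C$.

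There are three \emph{types} $\G$ of symmetries. The type $\Neg$ consists of those with $g(x)\in\{x,\lnot x\}$ for all $x$, the type $\Perm$ of the permutations of variables, and $\All$ of all symmetries. The negation of one variable, a transposition of two variables, and the identity are called \emph{elementary}.

\begin{definition}\label{def:systems}
A \emph{refutation} of $\Phi$ is a sequence of clauses over the variables of $\Phi$ that ends with the empty clause. Its size is the number of lines. Each line is an input clause or follows from earlier lines, its \emph{premises}, by resolution, weakening or the symmetry rule:
\[
\frac{A\lor x\qquad B\lor\lnot x}{A\lor B},\qquad
\frac{A}{A\lor B},\qquad
\frac{g(B_1)\ \ \cdots\ \ g(B_m)}{g(A)}.
\]
The last rule requires that $A$ is an earlier line \emph{inferred from} $B_1,\dots,B_m$. This means that every path from $A$ back through premises to an input clause meets some $B_i$.

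In \SR, \SRC{} and \HR{} the map $g$ is a permutation, a symmetry and a homomorphism, respectively. The prefix $k$ restricts $g$ to $k$-symmetries.
\end{definition}

As in~\cite{Gae}, the conclusion $g(A)$ of a symmetry step counts as inferred from $g(B_1),\dots,g(B_m)$. Our upper bounds rely on this.

It is convenient to drop the requirement that a subproof first be carried out on derived clauses.

\begin{definition}
A \emph{$\G$-scheme} over $U$ is a list of \emph{routines}. A routine $P$ is a sequence of clauses over $U$ that starts with a set $\Gamma_P$ of \emph{hypotheses} and ends with a \emph{conclusion} $A_P$. Each line that is not a hypothesis is one of the following:
\begin{itemize}
\item a resolvent or a (possibly trivial) weakening of earlier lines of $P$;
\item a \emph{call} $g(A_{P'})$, where $P'$ is an earlier routine, $g\in\G$, and all clauses of $g(\Gamma_{P'})$ are earlier lines of $P$.
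\end{itemize}
The size is the total number of lines. It is a scheme \emph{for} $\Phi$ if the last routine has its hypotheses in $\Phi$ and has the empty conclusion.
\end{definition}

By induction, $\Gamma_P$ implies every line of $P$. We can \emph{lift} a scheme by a clause $E$ on new variables: add $E$ to every line and extend every symmetry by the identity.

\begin{lemma}\label{lem:scheme}
A refutation of size $S$ with symmetries from $\G$ yields a $\G$-scheme of size $O(S^2)$.
\end{lemma}
\begin{proof}
For each symmetry step, in order, make a routine from the lines met when walking back from $A$ and stopping at the $B_i$. Symmetry steps among these lines are earlier ones and become calls. The whole refutation is the last routine.
\end{proof}

\begin{lemma}\label{lem:restrict}
Let $\Phi$ have a $\G$-scheme of size $S$ over $U$, and let $\sigma$ assign a set $Z\subseteq U$. Then $\Phi|_\sigma$ has a $\G$-scheme over $U\setminus Z$ of size at most $(2|U|)^{|Z|}S$, and at most $2^{|Z|}S$ if $\G=\Neg$.
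\end{lemma}
\begin{proof}
The two factors bound the size of the $\G$-orbit of $\sigma$. For each $\tau$ in the orbit choose $\pi_\tau\in\G$ with $\pi_\tau\tau=\sigma$, taking $\pi_\sigma$ to be the identity. If $\tau$ does not satisfy $A_P$, let $P_\tau$ be obtained by applying $\pi_\tau$ to $P$, deleting the lines that $\sigma$ satisfies, and deleting the remaining literals over $Z$.

Resolvents and weakenings become resolvents or weakenings. For a surviving call $g(A_{P'})$, put $\tau'=g^{-1}\tau$. The symmetry $h=\pi_\tau g\pi_{\tau'}^{-1}$ fixes $\sigma$, so it restricts to $U\setminus Z$, and it maps $(\pi_{\tau'}C)|_\sigma$ to $(\pi_\tau gC)|_\sigma$. Hence the line becomes a call of $P'_{\tau'}$. End the list with $P_\sigma$ for the last routine $P$.
\end{proof}

The next lemma transfers separations to the systems without weakening.

\begin{lemma}\label{lem:noweak}
For $\Phi$ over $U$ and new variables $y,y'$, let
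\begin{align*}
H&=\{\lnot y'\lor y\}\cup\{\lnot y\lor y'\lor\lambda:\lambda\text{ a literal over }U\},\\
\Phi^+&=\{B\lor y:B\in\Phi\}\cup H\cup\{\lnot y,\lnot y'\}.
\end{align*}
Then $\Phi^+|_{y=y'=0}=\Phi$. In each of our systems, a refutation of $\Phi$ of size $S$ yields a refutation of $\Phi^+$ of size $O(S|U|)$ without weakening.
\end{lemma}
\begin{proof}
Add $y$ to every line. Two resolutions with clauses of $H$ turn $C\lor y$ into $C\lor\lambda\lor y$, which replaces weakening. Every homomorphism over $U$ maps $H$ into $H$, so we may add $H$ to the clauses $B_i$ of every symmetry step. Finally resolve $y$ with $\lnot y$.
\end{proof}

\section{Simulating Large Symmetries by Small Symmetries}\label{sec:collapse}

\begin{lemma}\label{lem:guard}
Suppose that a clause $E$ over $Z\subseteq U$ has been derived. Take a $\G$-scheme of size $S$ over $U\setminus Z$ with last routine $P$. In $O(S^2|U|)$ steps, using only elementary symmetries from $\G$, we can derive a line $A_P\lor E$ that is inferred from $\{B\lor E:B\in\Gamma_P\}$.
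\end{lemma}
\begin{proof}
We do this for every routine $P$ in order. Derive the clauses $B\lor E$, $B\in\Gamma_P$, from $E$ by weakening. Then copy the other lines of $P$ with $E$ added. Only calls need attention.

For a call $g(A_{P'})$, write $g=e_r\cdots e_1$, where $1\le r\le2|U|$ and the $e_j\in\G$ are elementary and fix $Z$. Put $g_j=e_j\cdots e_1$. For $j=0,\dots,r$ we obtain a line $g_j(A_{P'})\lor E$ inferred from
\[
\Gamma_j=\{g_j(B)\lor E:B\in\Gamma_{P'}\}.
\]
For $j=0$ we have it already. The step from $j-1$ to $j$ is the symmetry rule with $e_j$, and needs the premises $\Gamma_j$. For $j<r$ we derive them from $E$ by weakening. For $j=r$ we use the copies of the earlier lines of $P$.

Thus the premises of each copied line, other than a hypothesis, are copied lines of the same routine. So the conclusion is inferred from the hypotheses. Each call costs $O(S|U|)$ steps.
\end{proof}

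\begin{theorem}\label{thm:compile}
Let $\Phi$ over $U$ contain a clause $G$ of width $w\ge1$ and have a $\G$-scheme of size $S$. Then $\Phi$ has a refutation of size $S^2|U|^{O(w)}$ whose symmetries are elementary members of $\G$. For $\G=\Neg$ the size is $S^22^{O(w)}|U|$.
\end{theorem}
\begin{proof}
Suppose that a clause $G'$ of width $w$ has been derived, and let $e\in\G$ be elementary. We derive $e(G')$. Let $Z$ consist of the variables of $G'$ and those moved by $e$. At most four assignments $\sigma$ to $Z$ falsify $e(G')$, and it suffices to derive $C_\sigma$ for each.

As $e$ is an involution, $E=e(C_\sigma)$ is a weakening of $G'$. Lemma~\ref{lem:restrict} gives a scheme for $\Phi|_\sigma$ over $U\setminus Z$. By Lemma~\ref{lem:guard} we obtain a line $E$ inferred from clauses $B\lor E$ with $B\in\Phi|_\sigma$. Their images under $e$ are the clauses $B\lor C_\sigma$, which are weakenings of input clauses. The symmetry rule with $e$ therefore gives $C_\sigma$.

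If $\G$ contains negations, we derive in this way all $2^w$ sign variants of $G$ and resolve them to the empty clause.

If $\G=\Perm$, let $G$ have $w_0$ positive and $w_1$ negative literals. Transpositions connect all clauses of this shape, and there are at most $|U|^w$ of them, so we derive them all. Now query the variables in order. Stop when $w_0$ zeros and $w_1$ ones have appeared, or when no variable is left. This decision tree has $|U|^{O(w)}$ nodes, and every leaf falsifies a derived clause or an input clause. It gives the rest of the refutation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:collapse}]
Combine Lemma~\ref{lem:scheme} and Theorem~\ref{thm:compile}. The refutation uses an unsatisfiable set of at most $S$ input clauses. One of them has width at most $\log S$, since otherwise a random assignment would satisfy all of them with positive probability. If that clause is empty there is nothing to prove. All the constructions run in time polynomial in the input and the stated sizes.
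\end{proof}

\section{Pointer PHP}\label{sec:php}

Let $n$ be a large power of two, and put $\ell=12\log n$ and $q=8\ell$. We use two settings of parameters $\eta$ and $p$:
\begin{itemize}
\item \emph{dense}: $\eta=1/2$, and $1/p$ is a sufficiently large integer constant;
\item \emph{sparse}: $\eta=n^{-5}$ and $p=1/\log^4n$.
\end{itemize}
Put $b=8q/(p\eta)$. Fix an $\ell\times b$ matrix $M$ over $\mathbb F_2$ in which every nontrivial combination of rows has at least $b/4$ ones. A random matrix fails with probability at most $2^\ell e^{-b/8}<1$.

There are pigeons $0,\dots,n$ and holes $1,\dots,n$. Each pigeon has a \emph{block} of $b$ variables. Let $V$ be the set of all $N=(n+1)b\le n^7$ variables. A value $x$ of a block is \emph{legal} if it has at most $4\eta b$ ones. Its \emph{syndrome} $Mx$ determines what the pigeon does.
\begin{itemize}
\item If the first $3\log n$ bits are not all zero, pigeon $i$ is \emph{idle} and goes to its \emph{default} hole $\max(i,1)$.
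\item Otherwise a fixed surjection maps the other $9\log n$ bits to an \emph{instruction} $(v,h_0,h_1)\in V\times[n]^2$. The pigeon \emph{probes} $v$, and goes to $h_0$ if $v=0$ and to $h_1$ if $v=1$.
\end{itemize}

\begin{definition}
The formula $F_n$ has two kinds of clauses.
\begin{enumerate}
\item For any $4\eta b+1$ variables of one block, the clause saying that they are not all~$1$.
\item The clause $C_\sigma$, whenever $\sigma$ gives legal values to at most four blocks, these blocks include those of two pigeons and the variables they probe, and $\sigma$ sends the two pigeons to the same hole.
\end{enumerate}
We write $\Fd$ and $\Fs$ for the two settings.
\end{definition}

The formula is unsatisfiable. In the dense setting every value is legal and the size is $\poly(n)$. In the sparse setting $\eta b=O(\log^5n)$ and the size is $2^{O(\log^6n)}$.

\subsection{Short Proofs from Spare Units}

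A \emph{spare unit} is a unit clause whose variable occurs nowhere else in the formula.

\begin{lemma}\label{lem:transfer}
Let $Y,Z,Z'$ be disjoint, and let $\Delta$ and $\Delta'$ be formulas over $Y\cup Z$ and $Y\cup Z'$. Let $\A\subseteq\{0,1\}^Z$ and $f\colon\A\to\{0,1\}^{Z'}$ satisfy $\Delta'|_{f(\sigma)}\subseteq\Delta|_\sigma$. Let $T$ be a decision tree on $Z$ in which every leaf is a member of $\A$ or falsifies a clause of $\Delta$.

If $\Delta'$ has a $\G$-scheme of size $S$ over $Y\cup Z'$, then $\Delta$ with spare units has a $\G$-scheme of size $S+\poly(|\Delta|,|\Delta'|,|T|,|Z|,|Z'|)$. For $\Neg$, $|Z'|$ negative units suffice. For $\Perm$, $|Z|+|Z'|$ units of each sign suffice.
\end{lemma}
\begin{proof}
Name the variables of the units so that they include $Z'$. We choose a clause $E$ with no variable in $Y\cup Z'$, and for each $\sigma\in\A$ a symmetry $g_\sigma\in\G$ that fixes every variable of $Y$, such that:
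\begin{itemize}
\item $g_\sigma$ carries $f(\sigma)$ to a part of the assignment prescribed by the units;
\item $g_\sigma(E)$ is $C_\sigma$, possibly extended by literals that the units falsify.
\end{itemize}
For $\Neg$, let $E$ be any clause on all of $Z$ and negate the appropriate variables of $Z\cup Z'$. For $\Perm$, let $E$ have $|Z|$ positive and $|Z|$ negative literals. Map part of $E$ onto $C_\sigma$, and map the other variables of $E$ and those of $Z'$ to distinct unit variables of the appropriate signs. Extend this to a permutation.

Lift the given scheme by $E$, and add a routine whose hypotheses are $\Delta$ and the units. Let $B\in\Delta'$. If $f(\sigma)$ satisfies $B$, then $g_\sigma(B\lor E)$ is a weakening of a unit. Otherwise it contains $B|_{f(\sigma)}\lor C_\sigma$, so it is a weakening of a clause of $\Delta$. Hence one call gives $g_\sigma(E)$, and the units reduce it to $C_\sigma$. Finish by resolving along $T$.
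\end{proof}

\begin{theorem}\label{thm:units}
In both settings, $F_n$ with $n^4$ negative spare units has a $\Neg$-scheme of size $\poly(|F_n|)$. The formula $\Fd$ with $n^4$ spare units of each sign has a $\Perm$-scheme of size $\poly(n)$.
\end{theorem}
\begin{proof}
We transform $F_n$, in steps $\Delta\to\Delta'$ covered by Lemma~\ref{lem:transfer}, into a formula with a short Resolution refutation. The units for later steps are included in both $\Delta$ and $\Delta'$. The sizes and the numbers of units add up.

First replace each block by a \emph{register} of $s=\lceil\log|\A|\rceil$ variables, where $\A$ is the set of legal values. Take an injective $f$ and replace the subclauses $C_\sigma$ on this block by $C_{f(\sigma)}$. Drop the block's clauses of the first kind, and add $C_\tau$ for every $\tau$ outside the image of $f$. The tree $T$ reads the block until it has seen too many ones. In the dense setting this stage can be skipped.

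Next, we may add any definition $y\leftrightarrow\varphi(Z)$, written as $2^{|Z|}$ clauses. Let $Z'$ consist of $y$ and a copy of $Z$, and put $f(\sigma)=(\sigma,\varphi(\sigma))$. Let $\Delta'$ be $\Delta$ together with the definition, both written on the copy. This costs $O(|Z|)$ units.

Define $x_{i,j,h}$ from registers $i$ and $j$ to mean that both encode legal values, that pigeon $i$ is idle or probes block $j$, and that it goes to $h$. Define $x_{i,h}=\bigvee_jx_{i,j,h}$ by binary disjunctions. The clause $\bigvee_hx_{i,h}$ follows by branching on register $i$ and then on the register it probes. For $i\ne i'$, the clause $\lnot x_{i,j,h}\lor\lnot x_{i',j',h}$ follows by branching on four registers, and these clauses give $\lnot x_{i,h}\lor\lnot x_{i',h}$.

We now have the usual pigeonhole formula. Cook~\cite{Coo} refutes it in polynomial size with $O(n^3)$ definitions of constant arity. In total we use $O(n^3s)\le n^4$ units and $\poly(n,2^s)=\poly(|F_n|)$ lines.
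\end{proof}

\subsection{Restrictions}

A restriction is a partial assignment to $V$, and its unassigned variables are \emph{stars}. A block, or its pigeon, is \emph{closed} if it has no stars. It is \emph{open} if the columns of $M$ at its stars span $\mathbb F_2^\ell$.

\begin{definition}
A restriction is \emph{valid} if:
\begin{itemize}
\item every block is open or closed, and all its completions are legal;
\item every variable probed by a closed pigeon is assigned;
\item the closed pigeons occupy distinct holes.
\end{itemize}
A clause over $V$ is \emph{$\rho$-false} if some valid extension of $\rho$ falsifies it.
\end{definition}

No clause of $F_n$ is $\rho$-false. In a valid restriction we can \emph{send} an open pigeon to any free hole $h$, by closing its block with an instruction $(v,h,h)$ where $v$ is in that block. The result is valid.

Draw $\beta_0\in\{0,1\}^V$ from the product measure $\mu$ in which each bit is $1$ with probability $\eta$. Independently, put each variable into a set $Q$ with probability $p\eta$. The random restriction $\rho$ is $\beta_0$ with stars on $Q$. Call $\rho$ \emph{regular} if every block satisfies:
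\begin{enumerate}
\item[(R1)] it has at most $16q$ stars and at most $2\eta b$ ones;
\item[(R2)] it stays open when fewer than $q$ of its stars are assigned.
\end{enumerate}
Since $16q\le2\eta b$, all completions of a regular $\rho$ are legal, and $\rho$ is valid. Call $(\beta_0,Q)$ \emph{typical} if $\rho$ is regular and all pigeons are idle in $\beta_0$.

\begin{lemma}
The pair $(\beta_0,Q)$ is typical with probability $1-o(1)$.
\end{lemma}
\begin{proof}
Fix a block. It has $8q$ stars on average, and $\eta b\ge8q$, so (R1) fails with probability at most $2e^{-8q/3}$ by Chernoff bounds. If (R2) fails, some nontrivial combination of rows has fewer than $q$ stars in its support, where the mean is at least $2q$. This has probability at most $2^\ell e^{-q/4}$. Every nontrivial parity of the syndrome has bias at most $(1-2\eta)^{b/4}\le e^{-4q}$. So the pigeon fails to be idle with probability at most $n^{-3}+e^{-4q}$. Sum over the blocks.
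\end{proof}

\begin{lemma}\label{lem:shrink}
Let $\rho$ be regular, and let $D$ be a $\rho$-false clause containing $j$ stars. Then $D$ is falsified by a valid $\rho'\supseteq\rho$ that has at most $2j/q$ closed pigeons and assigns at most $35j$ stars of $\rho$. Each of these stars occurs in $D$, lies in a closed block, or is probed by a closed pigeon.
\end{lemma}
\begin{proof}
Let a valid $\rho''\supseteq\rho$ falsify $D$. Start from $\rho$ and copy the $j$ stars from $\rho''$. While some unprocessed block is not open, it must be closed in $\rho''$. Process it by copying from $\rho''$ the block and the variable it probes, if any. The result $\rho'$ is valid.

Suppose that $a$ blocks were processed. By (R2), each had already lost at least $q$ stars to $D$ or to probes. Thus $aq\le j+a$ and $a\le2j/q$. At most $j+(16q+1)a\le35j$ stars were assigned.
\end{proof}

Give a negative literal \emph{weight} $1$ and a positive literal weight $\eta/(1-\eta)$. The weight of a clause is the sum over its literals, so in the dense setting it is the width. A clause of weight $t$ is falsified with $\mu$-probability at most $2^{-t}$, because $1+x\ge2^x$ on $[0,1]$.

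The next proof adapts Razborov's encoding argument for the switching lemma~\cite{Raz}; see also~\cite{Bea}.

\begin{lemma}\label{lem:stars}
Fix a list of clauses over $V$ of weight at most $t$. The probability that $\rho$ is regular, and that the first $\rho$-false clause exists and contains at least $j_0$ stars, is at most $\exp(cpt-j_0)$. Here $c$ is an absolute constant.
\end{lemma}
\begin{proof}
Let this clause be $D$, with $j$ stars, and take $\rho'$ from Lemma~\ref{lem:shrink}. Then $D$ is the first clause that $\rho'$ falsifies, so $\rho'$ determines $D$. To recover $\rho$ from $\rho'$ we specify two sets: the $j$ stars $K_1$ in $D$, and the set $K_2$ of other stars that $\rho'$ assigns.

Under the distribution of the random restriction, $\Pr[\rho]=\Pr[\rho']\prod_{v\in K_1\cup K_2}r_v$. Here $r_v$ is at most $2p$ times the weight of the literal of $v$ that $\rho'$ falsifies.

Fix $\rho'$ and $j$. The products over the possible $K_1$ sum to at most $(2pt)^j/j!$. Over one closed block and the variable it probes, the $r_v$ sum to at most $2p(4\eta b+2\eta b+1)\le97q$. There are at most $2j/q$ closed blocks, so the products over the possible $K_2$ sum to at most $e^{194j}$. Summing over $\rho'$ and $j$ gives
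\[
\sum_{j\ge j_0}\frac{(2e^{194}pt)^j}{j!}\le\exp(2e^{195}pt-j_0).\qedhere
\]
\end{proof}

In the dense setting we choose $p$ so that $cp\le1/4000$, with $c=2e^{195}$.

Put $L=\lceil\sqrt n\,\rceil$. Call a valid restriction \emph{final} if it has exactly $L$ open blocks, each of which has at most $16q$ stars and satisfies (R2). A final restriction leaves $L-1$ holes free.

\begin{lemma}\label{lem:repair}
Let $\rho$ be regular, and let $D$ be $\rho$-false with $j\le n/350$ stars. There is a set $K^*\subseteq Q$, depending only on $\rho$ and $D$, with $|K^*|\le630j+16q$ and the following property. For every completion $\beta_0$ of $\rho$ in which all pigeons are idle, some final $\rho^*\supseteq\rho$ falsifies $D$ and agrees with $\beta_0$ outside $K^*$.
\end{lemma}
\begin{proof}
Take $\rho'$ from Lemma~\ref{lem:shrink}, and let $K$ be the set of stars it assigns. Then $|K|\le35j\le n/10$, and $\rho'$ has $a\le|K|/q$ closed pigeons.

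Call an open pigeon \emph{displaced} if it is pigeon $0$ or its default hole is occupied. There are $d\le a+1$ of these. The other $n+1-a-d$ open pigeons have distinct free default holes, which leaves exactly $d-1$ further free holes.

Choose $L$ pigeons that are not displaced and whose blocks miss $K$, and keep them open. Send the displaced pigeons to the $d-1$ further holes and to the default hole of one chosen pigeon. Make every remaining open pigeon idle, as follows. If its block misses $K$, copy $\beta_0$. Otherwise select a star whose column is nonzero in the first $3\log n$ rows, which exists because the block is open. Copy $\beta_0$ on the other stars, and give the selected star a value that makes the pigeon idle.

The result is final. Let $K^*$ consist of $K$, the selected stars, and the stars of displaced blocks. Then $|K^*|\le2|K|+16q(a+1)\le18|K|+16q$.
\end{proof}

Fix all the choices in this proof by some rule. Let $\beta$ be $\rho^*$ completed by $\beta_0$, and call it the \emph{repair} of $\beta_0$ for $D$.

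In the dense setting, suppose that $D$ is a partial function of $\rho$ and that always $|K^*|\le m$. For each $\rho$, the repair is an at most $2^m$-to-one map into the completions of $\rho$. So for every $\X\subseteq\{0,1\}^V$, even conditioned on $Q$,
\begin{equation}\label{eq:repair}
\Pr[\beta\text{ is defined and lies in }\X]\le2^m\,|\X|/2^N.
\end{equation}

\subsection{Visible Assignments}

From now on $U=V\cup W$, where $W$ is a set of additional variables and $|U|\le n^8$. We write $C_V$ and $C_W$ for the two parts of a clause $C$.

\begin{definition}
Let $\Gamma$ be a formula over $U$ and let $\alpha\in\{0,1\}^U$. An assignment $\beta\in\{0,1\}^V$ is \emph{visible from} $(\Gamma,\alpha)$ if there are a symmetry $g$, with $g\alpha=(\beta,\omega)$ for some $\omega\in\{0,1\}^W$, and a final $\rho^*\subseteq\beta$ such that:
\begin{enumerate}
\item[(V1)] no valid extension of $\rho^*$, together with $\omega$, falsifies a clause of $g(\Gamma)$;
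\item[(V2)] every completion of $\rho^*$, together with $\omega$, falsifies a clause of $g(\Gamma)$.
\end{enumerate}
\end{definition}

The following lemma is the reason for the pointers.

\begin{lemma}\label{lem:visible}
If $|\Gamma|\le2^{\sqrt n}$, then at most $\Lambda=2^{O(\sqrt n\log^2n)}$ assignments are visible from $(\Gamma,\alpha)$.
\end{lemma}
\begin{proof}
Choose witnesses $g,\rho^*$ for every visible $\beta$. Classify the $\beta$ by four items: the set $T$ of stars of $\rho^*$, the map $g^{-1}$ on $T$, the syndromes of the open blocks with their stars set to $0$, and the set of free holes. Since $|T|\le16qL$, there are $2^{O(qL\log n)}$ classes. We show that each has at most $(N+1)^L$ members.

Suppose that a class is larger. By the Sauer--Shelah lemma~\cite{Sau,She}, there are variables $u_1,\dots,u_L$ on which its members take all $2^L$ patterns. The members agree on $T$, so no $u_m$ is in $T$. Let $i_1,\dots,i_L$ be the open pigeons and $h_1,\dots,h_{L-1}$ the free holes, and put $h_0=h_1$ and $h_L=h_{L-1}$. For each $m$ fix a syndrome that encodes the instruction $(u_m,h_{m-1},h_m)$.

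Let $\xi$ be uniform among the assignments to $T$ that give each block $i_m$ its fixed syndrome. Change $\alpha$ on the variables of $g^{-1}(T)$ to get $\alpha_\xi$, so that $g\alpha_\xi$ equals $\xi$ on $T$. Neither $\xi$ nor $\alpha_\xi$ depends on the member of the class. By (V2), $\alpha_\xi$ always falsifies a clause of $\Gamma$. So it falsifies some fixed $B\in\Gamma$ with probability at least $2^{-\sqrt n}$.

The literals of $g(B)$ over $T$ are also the same for all members. If they included $q$ stars of every open block, this probability would be at most $2^{(\ell-q)L}<2^{-\sqrt n}$. Hence they include fewer than $q$ stars of some block $i_k$.

Take a member with $u_m=1$ for $m<k$ and $u_m=0$ for $m>k$, and let $g,\rho^*$ be its witnesses. Take $\xi$ such that $\alpha_\xi$ falsifies $B$. Extend $\rho^*$ by $\xi$, except on the stars of block $i_k$ that do not occur in $g(B)$. By (R2), block $i_k$ stays open. Pigeon $i_m$ goes to $h_m$ if $m<k$ and to $h_{m-1}$ if $m>k$, and these are distinct free holes. So the extension is valid. Together with $\omega$ it falsifies $g(B)$, contrary to (V1).
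\end{proof}

For a partial assignment $\omega$ to $W$, call a clause $C$ \emph{$(\rho,\omega)$-false} if $C_V$ is $\rho$-false and $\omega$ satisfies no literal of $C$.

\begin{lemma}\label{lem:false}
Let $(\beta_0,Q)$ be typical, and let $D$ be $(\rho,\omega)$-false with at most $n/350$ stars.
\begin{enumerate}
\item[(a)] If $D$ is obtained by resolution or weakening, one of its premises is $(\rho,\omega)$-false.
\item[(b)] Suppose that $g(\Gamma)$ implies $D$ and has no $(\rho,\omega)$-false clause. Let $\beta$ be the repair for $D_V$. Then $\beta$ is visible from $(\Gamma,g^{-1}(\beta,\omega'))$ for every total $\omega'\supseteq\omega$ that falsifies $D_W$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Weakening is immediate. For a pivot in $W$, take a premise whose pivot literal is not satisfied by $\omega$. For a pivot in $V$, take $\rho'$ from Lemma~\ref{lem:shrink}. It leaves a hole free, so if the pivot is still a star we can send its pigeon there. The resulting valid restriction falsifies the $V$-part of a premise.

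(b) Use $g$ and the restriction $\rho^*$ of Lemma~\ref{lem:repair}. Valid extensions of $\rho^*$ extend $\rho$, which gives (V1). The pair $\rho^*,\omega'$ falsifies $D$, which gives (V2).
\end{proof}

\section{Separating the Types of Symmetries}\label{sec:sep}

In each lower bound we assume a scheme of size $S\le2^{\sqrt n}$, specify $\omega$, and say \emph{false} for $(\rho,\omega)$-false.

An \emph{instance} $(P,g)$ is the routine $P$ with a symmetry $g\in\G$ applied to its lines. The \emph{root} is the last routine with the identity. An instance is \emph{active} if its conclusion is false and none of its hypotheses is.

The \emph{unfolding} of $(P,g)$ lists the clauses $g(C)$ for the lines $C$ of $P$ in order. Just before each call $g'(A_{P'})$ it inserts the unfolding of $(P',gg')$. All entries are implied by $g(\Gamma_P)$. In the unfolding of the root, each entry is an input clause, a repetition, or a resolvent or weakening of earlier entries.

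\subsection{Permutations versus Negations}

Let $R$ consist of $n^4$ clauses of positive literals and $n^4$ clauses of negative literals, on pairwise disjoint sets of $r=5\log n$ variables. These variables form $W$.

\begin{theorem}\label{thm:up1}
The formula $\Fd\cup R$ has a $\Perm$-scheme of size $\poly(n)$.
\end{theorem}
\begin{proof}
Suppose that $\Delta$ with spare units $y_1,\dots,y_m$ has a $\Perm$-scheme. Widen each $y_j$ to a positive clause $G_j$ by adding $r-1$ new variables. We show that the widened formula has a polynomially larger scheme. Applying this to Theorem~\ref{thm:units}, once for each sign, proves the claim.

Number the new variables $z_1,z_2,\dots$ clause by clause, and put
\[
E_a=z_1\lor\dots\lor z_a,\qquad
\Delta_j=\Delta\cup\{y_1,\dots,y_j,G_{j+1},\dots,G_m\}.
\]
For $0\le a\le j(r-1)$ we build a routine $P_{j,a}$ that derives $E_a$ from $\{B\lor E_a:B\in\Delta_j\}$. For $j=m$, lift the given scheme by $E_a$.

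To build $P_{j-1,a}$, write $G_j=v_1\lor\dots\lor v_r$. Suppose we have the line $E_a\lor v_1\lor\dots\lor v_i$, as we do for $i=r$. Choose a permutation of $\{y_j,z_{a+1},\dots,z_{j(r-1)}\}$ that sends $y_j$ to $v_i$ and $z_{a+1},\dots,z_{a+i-1}$ to $v_1,\dots,v_{i-1}$. It maps every hypothesis of $P_{j,a+i-1}$ to this line or to a weakening of one of our hypotheses. So one call gives $E_a\lor v_1\lor\dots\lor v_{i-1}$. After $r$ calls we have $E_a$. The routine $P_{0,0}$ is the required refutation.
\end{proof}

For $Y\subseteq\{0,1\}^m$, at most $|Y|$ subsets of $[m]$ occur as the set of free coordinates of a subcube inside $Y$. This is the reverse Sauer inequality~\cite{BLR,BR}. It follows by induction: if $Y_0,Y_1$ are the two sections along the last coordinate, at most $|Y_0\cap Y_1|$ of the subsets contain that coordinate and at most $|Y_0\cup Y_1|$ do not.

\begin{theorem}\label{thm:low1}
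Every $\Neg$-scheme for $\Fd\cup R$ has size greater than $2^{\sqrt n}$.
\end{theorem}
\begin{proof}
Choose $I\subseteq W$ uniformly and independently of $(\beta_0,Q)$. Let $\omega$ assign each variable of $I$ so that its literal in $R$ is true. Then $\omega$ satisfies $R$ with probability $1-O(1/n)$.

Put $t=n^{0.9}$. Call a clause $C$ \emph{narrow} if $|C_V|\le t$ and \emph{wide} otherwise. Negations do not change the variables of a clause. Call $Q$ \emph{good} if every narrow line of the scheme has at most $pt$ stars and every wide line has at least $t/2$ variables in $V\setminus Q$. This fails with probability at most $S2^{-\Omega(t)}$. So with probability $1-o(1)$ the pair is typical, $Q$ is good and the root is active.

In that case take an active instance $(P,g)$ with a narrow conclusion, with $P$ as early as possible. Its first false line $g(C)$ is not a hypothesis. If it were narrow, then by Lemma~\ref{lem:false}(a) it would be a call, giving an earlier active instance with a narrow conclusion. So $C$ is wide.

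Fix a good $Q$, the routine $P$, the line $C$, and the signs of the literals of $g(A_P)$ on its stars. For each $Q$ there are at most $S2^{pt}$ choices. We bound the probability, over $\beta_0$ and $I$, that the pair is typical and some $g$ fits them.

Outside $Q$, the literals of $g(A_P)_V$ are those that $\rho$ falsifies. So this clause is a function of $\rho$, and its repair $\beta$ is a function of $\beta_0$ alone, with $|K^*|\le630pt+16q\le t/8$.

Let $\nu$ range over the assignments to $W$ that falsify $(A_P)_W$. They form a cube on the set $W'$ of variables of $W$ outside $A_P$. Let $\X_\nu$ be the set of assignments visible from $(\Gamma_P,(\alpha,\nu))$ for some $\alpha\in\{0,1\}^V$ that falsifies all literals of $C$ over $V\setminus Q$. By Lemma~\ref{lem:visible}, $|\X_\nu|\le\Lambda2^{N-t/2}$.

Suppose that a suitable $g$ exists. Then $\beta\supseteq\rho$ falsifies the literals of $g(C)$ over $V\setminus Q$. By Lemma~\ref{lem:false}(b), the set $Y=\{\nu:\beta\in\X_\nu\}$ contains every $\nu$ with $g\nu\supseteq\omega$. Since $\omega$ satisfies no literal of $g(A_P)$, these $\nu$ form a subcube with free coordinates $W'\setminus I$.

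The set $Y$ does not depend on $I$. By the reverse Sauer inequality, for fixed $\beta_0$ such a subcube exists with probability at most $|Y|/2^{|W'|}$. Averaging over $\beta_0$ and using~\eqref{eq:repair}, we get the bound
\[
\max_\nu\Pr[\beta\in\X_\nu]\le\Lambda2^{t/8-t/2}.
\]
Multiplied by $S2^{pt}$, this is $o(1)$, a contradiction.
\end{proof}

\subsection{Negations versus Permutations}

Here $|W|=n^4$. The upper bound is Theorem~\ref{thm:units}.

\begin{theorem}\label{thm:low2}
Every $\Perm$-scheme over $U$ for $\Fs\cup\{\lnot w:w\in W\}$ has size greater than $2^{\sqrt n}$.
\end{theorem}
\begin{proof}
Let $\omega$ set all of $W$ to $0$, and extend $\mu$ and the weights to $U$. Put $t=n\log^3n$. Call a clause \emph{light} if its weight is at most $t$ and \emph{heavy} otherwise. Permutations preserve both $\mu$ and weight.

For regular $\rho$ the empty clause is false. Let $D$ be the first light false entry in the unfolding of the root. Apply Lemma~\ref{lem:stars} to the $V$-parts of the light entries that $\omega$ does not satisfy. Since $pt=n/\log n$, with probability $1-o(1)$ the pair is typical and $D$ has at most $n/350$ stars. Assume this.

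The entry $D$ is neither an input clause nor a repetition. By Lemma~\ref{lem:false}(a) it has a false premise, which must be heavy. Among the nested instances whose unfoldings contain the entry $D$, take the outermost one $(P,g)$ that has a heavy false line $g(C)$.

Its hypotheses are input clauses, or are lines of the enclosing instance that precede $D$. None of them is false: the heavy ones by the choice of $(P,g)$, and the light ones by the choice of $D$. They imply $D$. By Lemma~\ref{lem:false}(b), the repair $\beta$ for $D_V$ is visible from $(\Gamma_P,\alpha)$, where $\alpha=g^{-1}(\beta,\omega)$.

Put $m=16q(n+1)$, so that $|Q|\le m$. Passing to the Hamming neighborhood of radius $m$ multiplies the measure of a set by at most
\[
\Theta=\bigl((|U|+1)/\eta\bigr)^m=2^{O(n\log^2n)}.
\]
The assignment $(\beta,\omega)$ satisfies literals of $g(C)$ only on $Q$. So $\alpha$ is within distance $m$ of an assignment that falsifies $C$. For a fixed heavy line $C$, such $\alpha$ have total measure at most $\Theta2^{-t}$. Moreover,
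\[
\mu(\alpha)=\mu(\beta)(1-\eta)^{|W|}\ge\mu(\beta)/2.
\]
By Lemma~\ref{lem:visible}, all the $\beta$ that arise have total measure at most $2S\Lambda\Theta2^{-t}$. Finally, $\beta_0$ is within distance $m$ of $\beta$. So an event of probability $1-o(1)$ has probability at most $2S\Lambda\Theta^22^{-t}=o(1)$, a contradiction.
\end{proof}

\subsection{Homomorphisms versus Symmetries}

Again $|W|=n^4$. With two more variables $u$ and $z$, let
\[
\Psi_n=\Fd\cup\Bigl\{z,\ \lnot u,\ z\lor\bigvee_{w\in W}w\Bigr\}.
\]
The last clause only serves to make the variables of $W$ available.

\begin{theorem}\label{thm:up3}
The formula $\Psi_n$ has an \HR{} refutation of size $\poly(n)$.
\end{theorem}
\begin{proof}
Take the scheme for $\Fd\cup\{\lnot w:w\in W\}$ from Theorem~\ref{thm:units}, and apply Lemma~\ref{lem:guard} with $E=z$. We obtain a line $z$ inferred from clauses $B\lor z$, with $B\in\Fd$, and $\lnot w\lor z$. The homomorphism that sends $z$ to $\lnot z$ and every $w$ to $u$ maps these clauses to weakenings of input clauses. It yields $\lnot z$, which we resolve with $z$.
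\end{proof}

Setting $z=1$ and $u=0$ leaves $\Fd$ over $V\cup W$, so we need a lower bound that tolerates unconstrained variables.

\begin{theorem}\label{thm:low3}
Every $\All$-scheme over $U$ for $\Fd$ has size greater than $2^{\sqrt n}$.
\end{theorem}
\begin{proof}
Let $\omega$ be empty. In this proof the \emph{width} of $C$ means $|C_V|$. Put $J=n^{0.7}$, $d=n^{0.8}$ and $t=n^{0.9}$. Call an instance \emph{popular} if, with probability at least $2^{-J}$, the pair is typical and the instance is active. The root is popular. A clause of width $w$ is false with probability at most $(3/4)^w$, so the conclusion of a popular instance has width at most $3J$.

\emph{Step 1: popular instances form few clusters.} Let the distance between $g$ and $g'$ be the number of $v\in V$ with $g^{-1}(v)\ne g'^{-1}(v)$. Fix $P$, and let $\alpha$ be uniform among the assignments that falsify $A_P$.

For a popular $(P,g)$, let $\X_g$ be the set of repairs for $g(A_P)_V$, over all typical pairs at which the instance is active. Here $|K^*|\le1900J$, so by~\eqref{eq:repair} the density of $\X_g$ is at least $\delta=2^{-2000J}$. The $V$-part of $g\alpha$ is uniform on a subcube that contains $\X_g$. Hence it lies in $\X_g$ with probability at least $\delta$. In that case it is visible from $(\Gamma_P,\alpha)$ by Lemma~\ref{lem:false}(b).

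Now let $(P,g)$ and $(P,g')$ be popular and at distance greater than $d$. For $g\alpha$ and $g'\alpha$ to agree on $V$, more than $d$ equations $\alpha(g^{-1}(v))=\alpha(g'^{-1}(v))$ between distinct literals must hold. At most $6J$ of them involve a variable of $A_P$. Each variable occurs in at most two equations, so a third of the others can be chosen on disjoint variables. Thus agreement has probability at most $2^{-(d-6J)/3}$.

Suppose there were $m=\lceil2\Lambda/\delta\rceil=2^{O(J)}$ popular instances of $P$ at pairwise distance greater than $d$. The expected number of assignments visible from $(\Gamma_P,\alpha)$ would be at least
\[
m\delta-m^22^{-(d-6J)/3}>\Lambda,
\]
contrary to Lemma~\ref{lem:visible}. So every popular instance of $P$ is within distance $d$ of one of $2^{O(J)}$ fixed \emph{centers}.

\emph{Step 2: wide lines of popular instances are satisfied.} If $g$ is within distance $d$ of a center $g_0$, then $g(C)_V$ and $g_0(C)_V$ differ on at most $d$ variables. If $g_0(C)$ has width at least $t-d$, then $\rho$ satisfies more than $d$ of its literals, except with probability $2^{-\Omega(t)}$. There are $S2^{O(J)}$ pairs $(g_0,C)$. So with probability $1-o(1)$ the pair $(\beta_0,Q)$ is typical and $\rho$ satisfies every line of width greater than $t$ in every popular instance. Call this event $\mathcal E$.

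\emph{Step 3: the first false line.} Unfold the root, but insert the unfoldings of popular instances only. Each entry is a line of a popular instance. It is of one of the earlier kinds, or it is the conclusion of an unpopular instance whose hypotheses are earlier entries.

Let $D$ be the first false entry. On $\mathcal E$ its width $w$ is at most $t$. By Lemma~\ref{lem:false}(a), it is the conclusion of an unpopular instance $(P,g)$, and that instance is active. We show that this has probability $o(1)$.

Suppose first that $w\le n^{0.6}$. Falsity depends only on the $V$-part, so $D_V$ determines the position of $D$ in the list, and hence the unpopular instance. This case has probability at most $(2N+1)^{n^{0.6}}2^{-J}=o(1)$.

Now fix $w$ with $n^{0.6}<w\le t$. By Lemma~\ref{lem:stars}, applied to the entries of width $w$, the probability that $D$ has this width and at least $w/2000$ stars is at most $e^{-w/4000}$. If it has fewer stars, the repair $\beta$ for $D_V$ has $|K^*|\le w/2$.

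Fix also $P$, and let $\X$ be the set of repairs that arise. There are $2^{|U|-|A_P|}$ assignments $\alpha$ that falsify $A_P$. The clause $D_W$ has $|A_P|-w$ literals. So by Lemma~\ref{lem:false}(b), each $\beta\in\X$ is visible from $(\Gamma_P,\alpha)$ for at least $2^{|W|-|A_P|+w}$ of these $\alpha$. Double counting with Lemma~\ref{lem:visible} gives $|\X|\le\Lambda2^{N-w}$. By~\eqref{eq:repair}, this case has probability at most $\Lambda2^{-w/2}$. Altogether
\[
\Pr[\mathcal E]\le o(1)+\sum_{w>n^{0.6}}\bigl(e^{-w/4000}+S\Lambda2^{-w/2}\bigr)=o(1),
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
For the three rows, start from
\[
\Fd\cup R\cup\{z\},\qquad \Fs\cup\{\lnot w:w\in W\},\qquad \Psi_n.
\]
Each contains a unit clause. The first two have short refutations in $2$-\SR{} and $1$-\SRC, respectively, by Theorems~\ref{thm:up1} and~\ref{thm:units} combined with Theorem~\ref{thm:compile}. The third is covered by Theorem~\ref{thm:up3}. Replace each formula $\Phi$ by $\Phi^+$. By Lemma~\ref{lem:noweak}, the upper bounds now hold without weakening.

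Conversely, take a refutation of $\Phi^+$ of size $S$ in the system of the last column. Apply Lemma~\ref{lem:scheme}, and then use Lemma~\ref{lem:restrict} to set $y=y'=0$ and, where present, $z=1$ and $u=0$. This gives a scheme of size $S^2\poly(n)$ to which Theorem~\ref{thm:low1}, \ref{thm:low2} or~\ref{thm:low3} applies. Hence $S=2^{\Omega(\sqrt n)}$.
\end{proof}

\section{Conclusion and Open Problems}

With weakening, and up to quasi-polynomial simulation, the dynamic symmetry rule reduces to two operations: negating one variable and swapping two. Neither simulates the other, and together they do not simulate homomorphisms.

The collapse uses weakening in an essential way. We do not know whether it holds for the weakening-free systems of~\cite{Gae}, except after passing from $\Phi$ to $\Phi^+$.

We also do not know whether the collapse is polynomial for formulas all of whose clauses are wide. The main loss comes from Lemma~\ref{lem:restrict}, which tracks the positions of the guard variables in every routine.

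Finally, the second separation in Theorem~\ref{thm:sep} uses formulas of quasi-polynomial size. It is larger than any quasi-polynomial, but is not exponential in the formula size. Tseitin formulas on asymmetric expanders are a natural candidate for an exponential separation.

\end{document}
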